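# Delay-Optimal Scheduling Is Age-Optimal to Within O(√S) Interarrival Times in Lossless Status Updating over I.I.D. Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that must deliver all of its status updates in order can use the time stamps in its buffer to lower the Age of Information (AoI). We determine how much this is worth. We consider Bernoulli arrivals of rate $\lambda$, an i.i.d. fading channel known to the transmitter, and a bounded convex power cost for sending up to $S$ packets per slot. Let $A^*$ and $D^*$ be the least average AoI and the least average delay over all causal policies under the same average power budget. For every budget above the minimum needed for stability, we prove
$$D^*-C\sqrt S/\lambda\ \le\ A^*\ \le\ D^*+(1-\lambda)/\lambda ,$$
where $C$ is an absolute constant. The upper bound is met by a delay-optimal threshold policy that reads no time stamp. The order $\sqrt S$ cannot be improved, and for $S=1$ the lower bound is $D^*$ itself. In contrast, policies that see only the channel and the ages of the receiver and of the $S$ oldest packets can miss $A^*$ by an arbitrarily large factor.

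**Index Terms.** Age of information, AoI-power tradeoff, delay-power tradeoff, cross-layer design, threshold policy, fading channel.

## I. Introduction

Many monitoring systems have two duties. The receiver's view of the source should be current, and the record of the source should be complete. The first duty is measured by the AoI, the age of the newest packet delivered [2]. The second leads to a First-Come-First-Served (FCFS) buffer that drops nothing. On a fading link with limited power, the transmitter must then decide in every slot how many packets to send.

The earlier work that bears on this decision falls into two groups.

The first group studies AoI. Kaul, Yates and Gruteser [2] expressed the AoI of an FCFS queue as a weighted delay, in which each packet is weighted by the interarrival time preceding it. Inoue *et al.* [3, Theorem 19] bounded the AoI of the uncontrolled GI/GI/1 queue in terms of its mean delay. Their upper bound is additive, while their lower bound keeps only a fraction of the delay. Talak and Modiano [4] showed that, when the service order and service distribution can be designed, minimizing AoI can drive the delay to infinity. Threshold policies are age-optimal in several models where samples can be generated on demand [5], [6].

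The second group studies delay under a power constraint. There the queue length is a sufficient state, and optimal policies are monotone in it [7], [8]. They can be computed by Linear Programming (LP) [9], [10]. The growth of the delay as the power approaches its minimum has also been examined in detail [7], [11], [12].

Wang and Chen [1] posed the AoI-power problem for the lossless buffer with rate adaptation. They took as the state the receiver's age and the ages of the $S$ oldest packets, and reduced the search over policies with this state to an LP. The transmitter, however, knows every time stamp in its buffer, and a vector of unbounded length describes its situation. To our knowledge, no approximation of the optimum over all causal policies was known that is uniform in the channel and the power budget.

We give such an approximation by comparing AoI with delay. The obstacle is that a scheduler sees the weights of the waiting packets. It can hurry the heavy ones and hold back the light ones. The total weight of $q$ packets fluctuates by order $\sqrt q$, and $q$ may grow without bound as the budget tightens. We prove that, however long the queue, exploiting these fluctuations gains only $O(\sqrt S)$ mean interarrival times.

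Our contributions, all for Bernoulli arrivals, i.i.d. fading and bounded convex power costs, are as follows.

- We bound the difference between AoI and delay for every stationary policy, in terms of $S$ and the policy's excess delay alone (Theorem 2). It follows that a delay-optimal threshold policy is age-optimal to within $C\sqrt S/\lambda$ at every budget above the stability minimum (Theorem 3). The order $\sqrt S$ is necessary (Theorem 5).
- For $S=1$ we prove the explicit bounds $D^*\le A^*\le D^*+(1-\lambda)/\lambda$. We also find the monotone structure of a policy that exactly minimizes AoI plus priced power (Theorem 4).
- For every $S$ we give two-state channels on which the policy class of [1] loses an arbitrarily large factor (Theorem 6).

Section II describes the model, and Section III treats queue-length policies. Section IV states the tradeoff theorems. Section V gives the two examples, and Section VI concludes.

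## II. System Model

Time is slotted. At the start of slot $n$ a packet is born with probability $\lambda\in(0,1)$, independently across slots. Let $a_n\in\{0,1\}$ indicate this event. Packets wait in an unlimited FCFS buffer. If $s_n$ packets are sent in slot $n$, the backlogs before and after the transmission are
$$q_n=r_{n-1}+a_n,\qquad r_n=q_n-s_n\ge0 .$$

The channel states $\omega_n$ are i.i.d. and independent of the arrivals. The transmitter sees $\omega_n$ before choosing $s_n$. State $\omega$ allows the rates $0,1,\dots,S_\omega$, where $S_\omega\le S$ and $\mathbb E S_\omega>\lambda$. Rate $s$ uses power $P_{\omega,s}$, and transmissions do not fail. We assume that $P_{\omega,0}=0$, that $P_{\omega,s}$ is nondecreasing and convex in $s$, and that it is bounded over all allowed pairs $(\omega,s)$. This includes the finite-state model of [1], as well as unquantized fading with a cutoff gain.

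**Definition 1:** A *stationary policy* is a jointly stationary process $(a_n,\omega_n,r_n)_{n\in\mathbb Z}$ that obeys these rules, has $\mathbb E r_n<\infty$, and is causal: the inputs $(a_m,\omega_m)_{m>n}$ are independent of the process up to slot $n$.

The decisions may be randomized and may depend on the entire past, including all time stamps.

**Definition 2:** Let $z_n$ be $n$ minus the birth time of the last packet delivered by the end of slot $n$. The receiver's age in slot $n+1$ is then $z_n+1$, as in [1]. The *AoI*, *delay* and *power* of a stationary policy are
$$A=1+\mathbb E z_n,\qquad D=\frac{\mathbb E q_n}{\lambda}=1+\frac{\mathbb E r_n}{\lambda},\qquad P=\mathbb E P_{\omega_n,s_n}.$$
Let $P_0$ be the infimum of $P$. For $P_c>P_0$, let $A^*(P_c)$ and $D^*(P_c)$ be the infima of $A$ and $D$ subject to $P\le P_c$.

Note that $z_n$ is the age of the $(r_n+1)$th newest packet. Hence $z_n\ge r_n$, and $\mathbb Ez_n<\infty$ by the exponential tails of the interarrival times.

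Stationarity costs no generality. Take any causal policy started at time $0$ whose limsup average AoI is finite. Identify $\omega$ with its rate limit and power vector, which lie in a compact set. The averages of the time shifts of the law of the process are then tight. Any limit point is a stationary policy, and by lower semicontinuity its AoI and power do not exceed the original limsup averages. Our lower bounds on $A^*$ therefore apply to all causal policies.

The same compactness shows that $D^*(P_c)$ is attained. Choosing between two policies by a single coin toss shows that $D^*$ is convex.

We shall often use the following fact, which follows by truncation and dominated convergence:
$$\text{if } Y_0,Y_1 \text{ have the same law and } Y_1-Y_0 \text{ is integrable, then } \mathbb E[Y_1-Y_0]=0. \tag{1}$$

## III. Queue-Length Scheduling Policies

We first recall the solution of the delay problem. Fix a price $\beta\ge0$ for power. For $1\le j\le S$ define
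$$p_j=\begin{cases}\beta(P_{\omega,j}-P_{\omega,j-1}),& j\le S_\omega,\\ \infty,& j>S_\omega,\end{cases}\qquad\qquad \ell_j=q_n-j+1 .$$
Thus $p_j$ is the cost of sending the $j$th oldest packet, and $\ell_j$ is the backlog just before that packet leaves. The sequence $p_j$ is nondecreasing.

Given a nondecreasing function $U$, a *threshold policy* sends the $j$th oldest packet if $p_j<U(\ell_j)$ and keeps it if $p_j>U(\ell_j)$. Ties are settled by one coin per slot, which favors sending with probability $\kappa$.

**Lemma 1:** There are a number $g$ and a function $U:\mathbb Z\to[0,\infty)$ with the following properties. The function $U$ is nondecreasing, unbounded, of at most linear growth, and zero on the nonpositive integers.

(a) For all $r\ge0$, with the expectation over one arrival $a$ and one channel state,
$$\mathbb E\sum_{j}\big(U(r+a-j+1)-p_j\big)^+=r-g+\lambda U(r+1). \tag{2}$$

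(b) Every stationary policy satisfies $\mathbb Er_n+\beta P-g=\mathbb E\sum_j\gamma_j$, where
$$\gamma_j=\begin{cases}(p_j-U(\ell_j))^+,& j\le s_n,\\ (U(\ell_j)-p_j)^+,& j>s_n.\end{cases}$$

(c) For each $P_c>P_0$ one can choose $\beta$ and $\kappa$ so that $g=\lambda(D^*(P_c)-1)+\beta P_c$, and so that the threshold policy has $P\le P_c$ and $D=D^*(P_c)$.

*Proof:* This is essentially known [7]–[10]. Appendix A proves it in the form needed here. ∎

We write $A_{\rm th}(P_c)$ for the AoI of the policy in (c). To evaluate it, we express AoI and delay through one variable. Let $T_u$ be the number of slots $n\ge u$ at whose end no packet born in slot $u$ or later has been delivered.

**Lemma 2:** Every stationary policy has $A=1+\mathbb ET_u$ and $D=1+\mathbb E[T_u\mid a_u=1]$.

*Proof:* The variable $z_n$ counts the slots $u\le n$ for which slot $n$ is counted in $T_u$. The variable $r_n$ counts those among them with $a_u=1$. Stationarity gives $\mathbb Ez_n=\mathbb ET_u$ and $\mathbb Er_n=\mathbb E[a_uT_u]$. ∎

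**Definition 3:** A *monotone queue-length policy* is a stationary policy with $s_n=\sigma_n(q_n)$, where the function $\sigma_n$ is determined by $\omega_n$ and an independent coin, and both $\sigma_n(q)$ and $q-\sigma_n(q)$ are nondecreasing in $q$.

Threshold policies are of this kind.

**Theorem 1:** Every monotone queue-length policy satisfies
$$D\le A\le D+\frac{1-\lambda}{\lambda}.$$

*Proof:* The variable $T_u$ is a function of $r_{u-1}$ and of the inputs and coins from slot $u$ on. These are independent of $r_{u-1}$.

Put $M_n=r_{u-1}+a_u+\dots+a_n$. Let $x_n$ be the number of deliveries in slots $u,\dots,n$. Then
$$x_n=x_{n-1}+\sigma_n(M_n-x_{n-1}),$$
which is nondecreasing in both $x_{n-1}$ and $M_n$. Also, $T_u$ counts the $n\ge u$ with $x_n\le r_{u-1}$. Changing $a_u$ from $0$ to $1$ therefore cannot increase $T_u$, and Lemma 2 gives $D\le A$.

Equivalently, $T_u$ counts the $n\ge u$ with $r_n\ge a_u+\dots+a_n$, so it is nondecreasing in $r_{u-1}$. If $a_u=0$, then $T_u=1+T_{u+1}$ and $r_u\le r_{u-1}$. Hence $\mathbb E[T_u\mid a_u=0]\le1+\mathbb ET_u$. Averaging over $a_u$ gives
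$$\lambda\big(\mathbb ET_u-\mathbb E[T_u\mid a_u=1]\big)\le1-\lambda .\qquad ∎$$

The upper bound is the counterpart, for controlled service, of the upper bound in [3, Theorem 19].

## IV. Optimal Tradeoff between AoI and Average Power Consumption

We now turn to policies that use time stamps. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### A. Arbitrary Maximum Rate

The central result says that a policy can separate its AoI from its delay by more than order $\sqrt S/\lambda$ only if its delay is far from optimal.

**Theorem 2:** For every system of Section II, every $P_c>P_0$, and every stationary policy with $P\le P_c$,
$$|A-D|\le\frac C\lambda\sqrt{S+\lambda\big(D-D^*(P_c)\big)} .$$

*Proof:* See Appendix B. ∎

The idea is the following. Suppose that the excess backlog is at most $S$. The delay problem determines a length $L$ with two properties. First, the backlog stays within order $L$ of a fixed level. Second, all but a fraction of order $S/L$ of the transmissions follow a rule that looks only at the channel.

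The packet weights form a random walk. We split this walk into a part of slope about $1/c$ and a part of height at most $c$. By the first property, the policy gains about $L/c$ from the first part. By the second property, it gains about $cS/L$ from the second part. The choice $c=L/\sqrt S$ eliminates $L$.

**Theorem 3:** For every system of Section II and every $P_c>P_0$,
$$D^*(P_c)-\frac{C\sqrt S}{\lambda}\ \le\ A^*(P_c)\ \le\ A_{\rm th}(P_c)\ \le\ D^*(P_c)+\frac{1-\lambda}{\lambda}.$$
Moreover, every stationary policy with $P\le P_c$ and $A\le A_{\rm th}(P_c)$ has $D\le D^*(P_c)+C\sqrt S/\lambda$.

*Proof:* The upper bounds follow from Lemma 1(c) and Theorem 1. For a policy with $P\le P_c$, put $y=\lambda(D-D^*(P_c))\ge0$. Theorem 2 gives
$$\lambda\big(A-D^*(P_c)\big)\ \ge\ y-C\sqrt S-C\sqrt y\ \ge\ \frac y2-C\sqrt S-\frac{C^2}2 .$$
Since $S\ge1$, both remaining claims follow after enlarging $C$. ∎

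The gap does not depend on the fading law, the power function or the budget. In particular, if $D^*(P_c)\to\infty$ as $P_c\downarrow P_0$, then
$$A^*(P_c)=D^*(P_c)+O(1),\qquad \frac{A_{\rm th}(P_c)}{A^*(P_c)}\to1 .$$
Any asymptotic law for the delay that is valid in this model, such as one of the types studied in [7], [11], [12], therefore holds for the AoI with the same leading constant.

### B. One Packet per Slot

For $S=1$ a different argument removes the unspecified constant. Describe the transmitter's state by the binary word of arrival indicators since the birth of the last delivered packet. This word determines the receiver's age and all time stamps in the buffer.

**Theorem 4:** Let $S=1$.

(a) For each $\beta\ge0$, the cost $A+\beta P$ is minimized by a policy that transmits exactly when $p_1<G(w)$, where $w$ is the current word. The index $G(w)$ does not decrease when a $0$ is inserted into $w$ or when a $0$ is changed to a $1$. This policy satisfies $A\ge D$.

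(b) For every $P_c>P_0$,
$$D^*(P_c)\le A^*(P_c)\le A_{\rm th}(P_c)\le D^*(P_c)+\frac{1-\lambda}{\lambda}.$$

*Proof:* See Appendix C. ∎

The upper bounds are equalities when every packet can be sent at birth, since then $D^*=1$ and $A^*=1/\lambda$.

## V. Analytical Examples

Both examples have $\lambda=1/2$ and two channel states, good and bad, each allowing all rates up to $S$. The first shows that the order of the gap in Theorem 3 is correct.

**Theorem 5:** There is an absolute constant $c>0$ such that, for every $S\ge2$, some system with $\lambda=1/2$ and some budget $P_c>P_0$ satisfy
$$A^*(P_c)\le D^*(P_c)+2-c\sqrt S .$$
Every monotone queue-length policy within this budget has AoI at least $A^*(P_c)+c\sqrt S-2$.

*Proof:* Let a slot be good with probability $1/S$. Rate $s$ costs $s$ in a good slot and $2s$ in a bad slot. Sending only in good slots is stable, so $P_0=1/2$. Every stationary policy has
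$$P=1-\mathbb E[s_n\mathbb 1\{\text{good}\}]\ \ge\ 1-\frac{D}{2S},$$
with equality if it empties the buffer in each good slot. Such a policy is therefore delay-optimal for the budget equal to its own power.

Let $\tau$ be the number of slots since the last good slot, with $\tau=0$ in a good slot. Let $M$ be the number of arrivals in these $\tau$ slots, and put $k=\lfloor S/2\rfloor$. Define $B$ as the event that one of the following holds:

- $\tau<k$;
- $k\le\tau<S$, and more than $k/2$ packets arrived in the first $k$ of the $\tau$ slots.

Our policy keeps all $M$ packets on $B$ and empties the buffer otherwise. It is feasible, because the backlog never exceeds $S$. It is delay-optimal for its own power $P_c$. Since it sometimes sends in bad slots, $P_c>P_0$.

On $B$, the variable $z_n$ is $\tau$ plus an independent geometric variable of mean $1$. Off $B$, it is the age of the newest packet, whose unconditional mean is $1$. Hence
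$$A-D=\mathbb E[z_n-2r_n]\le2-\mathbb E[(2M-\tau)\mathbb 1_B]=2-\Pr\{k\le\tau<S\}\,\mathbb E W_k^+,$$
where $W_k$ is a simple random walk after $k$ steps. The probability is at least $1/2-1/e$, and $\mathbb EW_k^+$ is of order $\sqrt S$. This proves the first claim. The second follows from Theorem 1. ∎

The second example concerns the choice of state. Call a policy *head-of-line* if its decisions, possibly randomized, use only present and past values of the channel state, the receiver's age, and the ages of the $S$ oldest waiting packets. All policies optimized over in [1] are of this kind. Let $A_{\rm HOL}(P_c)$ be the infimum of the limsup average AoI over head-of-line policies that start from an empty buffer and have limsup average power at most $P_c$.

**Theorem 6:** Fix $S\ge1$ and $\alpha\in(0,1/2)$. Let $\lambda=1/2$, and let a slot be good with probability $\alpha$. Let rate $s$ cost $2^s-1$ in a good slot and $2(2^s-1)$ in a bad slot. Then $P_0=1-\alpha$, and
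$$\liminf_{P_c\downarrow P_0}\frac{A_{\rm HOL}(P_c)}{A^*(P_c)}\ \ge\ \frac12\log_2\frac{1-\alpha}{\alpha}.$$

*Proof:* Call a good slot *wasted* if nothing is sent in it. We have $P_{\omega,s}\ge2s-\mathbb 1\{\text{good},\,s\ge1\}$, with equality for $s\le1$. So the power of a stable policy is at least $1-\alpha$ plus the frequency of wasted slots, with equality if it uses only rates $0$ and $1$. Write $P_c=1-\alpha+\eta$ with $0<\eta<1$, and put $\rho=\alpha/(1-\alpha)$.

Consider the policy that sends one packet when the slot is good and $q_n>0$, or when $q_n>m$. Its backlog is a birth-death chain on $\{0,\dots,m\}$ with $\Pr\{r_n=0\}\le\rho^m$. Its power is thus at most $1-\alpha+\rho^m$. Since $r_n\le m$, its AoI is at most $2(m+1)$. Hence $P_0=1-\alpha$, and
$$A^*(P_c)\le\frac{2\log_2(1/\eta)}{\log_2(1/\rho)}+4 .$$

Now take a head-of-line policy with finite AoI $A$, and condition on its observations up to slot $n$. Suppose that at least $S$ packets wait, and that the $S$th oldest was born in slot $b$. No observation so far depends on the arrivals after slot $b$, so these are still i.i.d. Bernoulli, as is also used in [1]. They are all absent with probability $2^{-(n-b)}$, and $n-b$ is at most the receiver's age. By Jensen's inequality, the event $q_n\le S$ has long-run frequency at least $2^{-A}$.

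If $q_n\le S$ and the next $S+1$ slots are good and bring no arrival, one of them is wasted. Therefore
$$\eta\ \ge\ \frac{(\alpha/2)^{S+1}}{S+1}\,2^{-A},$$
that is, $A\ge\log_2(1/\eta)-O(1)$ as $\eta\downarrow0$. Comparing the two bounds proves the theorem. ∎

The ratio tends to infinity as $\alpha\to0$. Old time stamps at the head of the line do not reveal whether the buffer behind them is nearly empty, and a nearly empty buffer is what wastes good slots.

## VI. Conclusions

For a lossless FCFS link with Bernoulli arrivals, i.i.d. fading and convex power cost, the AoI-power tradeoff and the delay-power tradeoff differ by at most $O(\sqrt S)$ mean interarrival times. This order is tight, and for $S=1$ the difference is less than one mean interarrival time. A threshold policy on the queue length is therefore nearly age-optimal at every budget above $P_0$, while head-of-line ages alone can be far from sufficient. We have not optimized the constant $C$. Correlated fading and other arrival processes remain open.

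## Appendix A: The Proof of Lemma 1

For a nonnegative nondecreasing sequence $U(1),U(2),\dots$, put
$$V(r)=\sum_{\ell=1}^rU(\ell),\qquad W(q,\omega)=\min_{0\le s\le\min(q,S_\omega)}\big[\beta P_{\omega,s}+V(q-s)\big].$$
Then $W(q,\omega)$ is the sum of the $q$ smallest numbers in the list $p_1,\dots,p_S,U(1),U(2),\dots$. For $\ell\ge1$, define $(\Phi U)(\ell)$ as $1$ plus the expectation of the $(\ell+a)$th smallest number in this list. The map $\Phi$ preserves order and maps nondecreasing sequences to nondecreasing sequences.

Let $\bar p$ bound the finite prices. Put $d_1=1/(\mathbb ES_\omega-\lambda)$ and $U_0(\ell)=\bar p+d_1(S+\ell)$. For $U_0$, the $q$th smallest number in the list is at most $\bar p+d_1(S+q-S_\omega)$. Hence $\Phi U_0\le U_0$, and the iterates of $\Phi$ decrease to a fixed point $U$ with $1\le U\le U_0$. Extend $U$ by zero to $\ell\le0$.

With $g=\mathbb EW(a,\omega)$, we obtain
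$$V(r)+g=r+\mathbb EW(r+a,\omega),\qquad r\ge0,$$
because both sides agree at $r=0$ and have equal increments. Since
$$W(q,\omega)=V(q)-\sum_j\big(U(q-j+1)-p_j\big)^+,$$
this is (2). Equation (2) also shows that $U$ is unbounded. Next,
$$\beta P_{\omega_n,s_n}+V(r_n)-W(q_n,\omega_n)=\sum_j\gamma_j .$$
Applying (1) to $V(r_n)$ gives (b).

For (c), note that $\Pr\{p_1<U(1)\}>0$, since otherwise $(\Phi U)(1)\ge1+U(1)$. Under any threshold policy the backlog can therefore reach zero from every state. At large backlogs the policy sends $S_\omega$ packets, so the drift is negative. It follows that the backlog has a unique stationary law, with exponential tails. A threshold policy has all $\gamma_j=0$, so $g$ is the minimum of $\mathbb Er_n+\beta P$.

Choose $-\beta$ to be a subgradient of $\lambda D^*$ at $P_c$. Then $g$ has the stated value, and a delay-optimal policy for $P_c$ has all $\gamma_j=0$ almost surely. Its rate thus lies between those of the threshold rules with $\kappa=0$ and $\kappa=1$. By monotone coupling, its mean backlog lies between theirs.

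Realize the coins for all $\kappa$ with common uniform variables. Whenever the buffer for $\kappa=0$ is empty, so are the others. Each stationary backlog therefore depends on finitely many coins almost surely, and its mean is continuous in $\kappa$ by dominated convergence. So some $\kappa$ gives $D=D^*(P_c)$. If $\beta>0$, part (b) then gives $P=P_c$. If $\beta=0$, there are no ties, and the threshold policy is the delay-optimal policy itself. ∎

## Appendix B: The Proof of Theorem 2

The proof combines stationary drift identities, as in [13], with Lipschitz envelopes [14] and Palm calculus [15].

Take $\beta$ from Lemma 1(c), and put
$$\gamma=\sum_j\gamma_j,\qquad K=\lceil S+\mathbb E\gamma\rceil .$$
By Lemma 1, $\mathbb E\gamma\le\lambda(D-D^*(P_c))$. It therefore suffices to prove $\lambda|A-D|\le C\sqrt K$. We shall use that $S\le K$ and $\mathbb E\gamma\le K$.

In slot $n$, write $s=s_n$ and $x=r_{n-1}+1$. The variable $x$ is independent of the prices, and $x-K\le\ell_j\le x$. For $F$ of at most linear growth, applying (1) to $\sum_{\ell=1}^{r_n}F(\ell)$ gives
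$$\lambda\,\mathbb EF(x)=\mathbb E\sum_{j\le s}F(\ell_j). \tag{3}$$

### A. Growth of the Thresholds

Define
$$\varphi(u)=\mathbb E\sum_j(u-p_j)^+,\qquad\psi(u)=\varphi(u)-\lambda u,\qquad\mu(u)=\mathbb E\,\#\{j:p_j\le u\}.$$
The function $\varphi$ is convex, with right derivative $\mu$. Put $\mu_\ell=\mu(U(\ell))$ for $\ell\ge1$, and $\mu_0=0$. This sequence is nondecreasing and eventually equals $\mathbb ES_\omega>\lambda$. With $g'=g+1$, equation (2) implies
$$\varphi(U(\ell-K))\ \le\ \ell-g'+\lambda U(\ell)\ \le\ \varphi(U(\ell)),\qquad \ell\ge1. \tag{4}$$

**Lemma 3:**

(i) For $1\le\ell\le\ell'$, we have $\mu_{\ell'}\big(U(\ell')-U(\ell)\big)\ge\ell'-\ell-K$.

(ii) If $L>0$ and $\mu_m\ge\lambda(1+K/L)$, then $\psi(U(m+y))-\psi(U(m))\ge y-L-2K$ for all integers $y\ge0$.

(iii) If $\mu_m\le\lambda$, then $\lambda\big(U(m)-U(m-y)\big)\ge(y-2K)^2/(2K)$ for all integers $2K\le y<m$.

*Proof:* (i) We may assume $\ell'\ge\ell+K$. Use the right inequality of (4) at $\ell'$ and the left one at $\ell+K$. They give $\varphi(U(\ell'))-\varphi(U(\ell))\ge\ell'-\ell-K$. Now apply convexity.

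(ii) Put $\zeta(\ell)=\psi(U(\ell))-\ell+g'$. By (4),
$$\zeta(\ell)\ge0,\qquad \lambda\big(U(\ell+K)-U(\ell)\big)\ge\zeta(\ell)-K .$$
The slope of $\psi$ beyond $U(m)$ is at least $\lambda K/L$. So, for $\ell\ge m$,
$$\zeta(\ell+K)-\zeta(\ell)\ge\frac KL\big(\zeta(\ell)-K\big)-K .$$
If $\zeta(m)\ge L+K$, then $\zeta(m+iK)$ is nondecreasing in $i$. Otherwise $\zeta(m+iK)\ge0>\zeta(m)-L-K$. In both cases
$$\psi(U(m+iK))-\psi(U(m))\ge iK-L-K .$$
Take $i=\lfloor y/K\rfloor$ and use that $\psi$ increases beyond $U(m)$.

(iii) Here $\psi$ is nonincreasing up to $U(m)$. For $1\le\ell\le m$, the two inequalities of (4) give
$$\lambda\big(U(\ell)-U(\ell-K)\big)\ge\psi(U(\ell-K))-\ell+g'\ge\psi(U(m))-\ell+g'\ge m-\ell .$$
Sum this over $\ell=m,m-K,\dots,m-(i-1)K$, with $i=\lfloor y/K\rfloor$. The total on the right is $Ki(i-1)/2\ge(y-2K)^2/(2K)$. ∎

### B. The Scale of the Backlog

For $L'>0$, let
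$$I(L')=\{\ell\ge1:|\mu_\ell-\lambda|\le\lambda K/L'\}.$$
This set is an interval. It shrinks as $L'$ grows, and it is eventually finite. Let $L$ be the first of the numbers $32K,64K,128K,\dots$ for which $|I(L)|\le L$. Put $\delta=K/L$.

**Lemma 4:** There is a function $s^\circ$ of the current channel state, with values in $\{0,\dots,S\}$, such that
$$\mathbb Es^\circ\le\lambda(1+2\delta),\qquad\mathbb E(s-s^\circ)^+\le38\lambda\delta .$$

*Proof:* If $L=32K$, take $s^\circ=0$ and use $\mathbb Es=\lambda$. Otherwise $I(L/2)$ contains an interval $[x_1,x_2]$ with $x_2-x_1=L/2$. On this interval $|\mu_\ell-\lambda|\le2\lambda\delta$. Put
$$s^-=\#\{j:p_j\le U(x_1)\},\qquad s^\circ=\#\{j:p_j\le U(x_2)\}.$$
Then $\mathbb Es^\circ\le\lambda(1+2\delta)$ and $\mathbb Es^-\ge\lambda(1-2\delta)$.

Let $F$ equal $0$ up to $x_1+L/8$, equal $1$ from $x_2-L/8$ on, and be linear in between. Its slope is at most $4/L$. By Lemma 3(i), $U$ increases by at least $L/(32\lambda)$ across each of the intervals $[x_1,x_1+L/8]$ and $[x_2-L/8,x_2]$. Hence $\gamma_j\ge L/(32\lambda)$ in each of two cases:

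- $s^\circ<j\le s$ and $F(\ell_j)<1$;
- $s<j\le s^-$ and $F(\ell_j)>0$.

Comparing term by term in $j$, and using $s^-\le s^\circ$, we obtain
$$(s-s^\circ)^+\le\sum_{j\le s}F(\ell_j)-\sum_{j\le s^-}F(\ell_j)+\frac{32\lambda}{L}\gamma .$$
The second sum is at least $s^-F(x-K)$. By (3),
$$\mathbb E(s-s^\circ)^+\le\lambda\mathbb EF(x)-\lambda(1-2\delta)\mathbb EF(x-K)+32\lambda\delta\le38\lambda\delta .\qquad ∎$$

Define
$$\theta(y)=\min\{1,Ky^+/L^2\},\qquad h(y)=y^+\theta(y).$$

**Lemma 5:** There is an integer $m\ge0$ such that $\mathbb E\,h(|r_n-m|-3L)\le76K$.

*Proof:* Let $m$ be the largest $\ell\ge0$ with $\mu_\ell<\lambda(1-\delta)$. Let $m'$ be the smallest $\ell$ with $\mu_\ell>\lambda(1+\delta)$. Then $m'-m-1=|I(L)|\le L$. Put
$$y_+=x-m'-L-3K,\qquad y_-=m-x-2K .$$
Since $|r_{n-1}-m|-3L\le\max(y_+,y_-)$, it suffices to show $\mathbb Eh(y_\pm)\le38K$. We prove below that both $y=y_+$ and $y=y_-$ satisfy
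$$\mathbb Eh(y)\le K+2L\,\mathbb E\theta(y+K). \tag{5}$$
This is enough. Indeed, $2L\theta(y+K)$ is at most $h(y)/2$ for $y\ge8L$, and at most $18K$ for $y<8L$. Also $\mathbb Eh(y)$ is finite.

We use one elementary bound. Let $v$ be nondecreasing, zero on $(-\infty,0]$, and Lipschitz with constant $1/(\lambda\delta)$. Since $\theta(y)/y$ is nonincreasing for $y>0$,
$$\lambda\big[\theta(y+K)v(y+K)-\theta(y)v(y)\big]\le2L\,\theta(y+K). \tag{6}$$

*Upper side.* Put $u_0=U(m')$. Beyond $u_0$ the slope of $\psi$ is at least $\lambda\delta$. For $y\ge0$, define $v(y)\ge0$ by
$$\psi(u_0+v(y))=\psi(u_0)+y,$$
and put $v(y)=0$ for $y<0$. Then (6) applies to $v$. Let $F(\ell)=\theta(y)v(y)$ with $y=\ell-m'-L-2K$. Thus $F(x-K)=\theta(y_+)v(y_+)$.

Considering $j\le s$ and $j>s$ separately gives
$$\mathbb 1\{j\le s\}F(\ell_j)+\gamma_j\ \ge\ \min\{F(\ell_j),(U(\ell_j)-p_j)^+\}.$$
The right side is nondecreasing in $\ell_j$, so we may replace $\ell_j$ there by $x-K$.

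Suppose that $y_+>0$. Write $\theta=\theta(y_+)$, $v=v(y_+)$ and $u=u_0+v$. By Lemma 3(ii), $U(x-K)\ge u$. Summing the right side over $j$ and averaging over the channel therefore gives at least
$$\varphi(u)-\varphi(u-\theta v)\ \ge\ \theta\big(\varphi(u)-\varphi(u_0)\big)\ =\ h(y_+)+\lambda F(x-K),$$
where the inequality is convexity. For $y_+\le0$ the last expression is zero, so the bound still holds. By (3),
$$\lambda\mathbb EF(x)+K\ge\mathbb Eh(y_+)+\lambda\mathbb EF(x-K).$$
Together with (6), this is (5).

*Lower side.* If $m=0$, then $h(y_-)=0$ and there is nothing to prove. Otherwise put
$$F(\ell)=\frac{h(m-\ell-2K)}{\lambda\delta}.$$
This function is nonincreasing, and $F(\ell)\le\big((m-\ell-2K)^+\big)^2/(\lambda L)$. By Lemma 3(iii), $F(\ell)\le U(m)-U(\ell)$ for $1\le\ell\le m$.

Hence every $j\le s$ has either $p_j\le U(m)$ or $F(\ell_j)\le\gamma_j$. Equation (3) then gives
$$\lambda\mathbb EF(x)\le K+\lambda(1-\delta)\mathbb EF(x-K).$$
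It follows that
$$\mathbb Eh(y_-)=\lambda\delta\,\mathbb EF(x)\le K+\lambda\mathbb E[F(x-K)-F(x)].$$
Now (6), with $v(y)=y^+/(\lambda\delta)$, gives (5). ∎

### C. Smoothing the Time Stamps

Number the packets by $k\in\mathbb Z$ in order of birth, and let $b_k$ be their birth times. Put
$$Z(k)=\lambda b_k-k,\qquad\xi_k=Z(k)-Z(k-1).$$
Let $\mathbb E^\circ$ and $\Pr^\circ$ refer to the Palm law, under which the gaps $b_k-b_{k-1}$ are i.i.d. geometric with mean $1/\lambda$. Then $\mathbb E^\circ\xi_k=0$ and $\mathbb E^\circ\xi_k^2\le1$. For $|t|\le1/2$,
$$\mathbb E^\circ e^{t\xi_k}=\frac{\lambda e^{-t}}{e^{-t\lambda}-1+\lambda}\le\frac{e^{-t}}{1-t}\le e^{t^2}.$$

Let $H$ be either $Z$ or $-Z$. For $0<\varepsilon\le1/2$, its least $\varepsilon$-Lipschitz majorant is
$$H^\varepsilon(k)=\max_i\,[H(i)-\varepsilon|i-k|].$$
Applying the maximal inequality to an exponential supermartingale on each side of $0$ gives
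$$\Pr{}^\circ\{H^\varepsilon(0)-H(0)\ge t\}\le2e^{-\varepsilon t}. \tag{7}$$

Put $c=L/\sqrt K$ and $\bar\varepsilon=1/(2\sqrt K)$, and write $\bar H=H^{\bar\varepsilon}$. Let $\varepsilon_i=2^i/c$, where $i$ runs from $0$ up to the value for which $\varepsilon_i=\bar\varepsilon$. Such a value exists because $c\bar\varepsilon=L/(2K)$ is a power of two. Define
$$\Lambda(k)=\min_i\big[H^{\varepsilon_i}(k)+c(1-2^{-i/2})\big],\qquad\Gamma=\Lambda-\bar H .$$
Let $\varepsilon(k)$ be the value $\varepsilon_i$ at the smallest minimizing $i$. The quantities $\Gamma(k)$, $\varepsilon(k)$ and $\Lambda(k)-H(k)$ depend only on the increments of $H$ as seen from $k$.

**Lemma 6:**

(i) We have $0\le\Gamma\le c$, and $\Gamma$ is Lipschitz with constant $1/\sqrt K$.

(ii) For all $k$ and $k'$, we have $\Lambda(k')\le\Lambda(k)+\varepsilon(k)|k'-k|$.

(iii) We have $\mathbb E^\circ[\bar H(0)-H(0)]\le4\sqrt K$ and $\mathbb E^\circ\varepsilon(0)^4\le C/c^4$.

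*Proof:* Each term in the minimum is at least $\bar H(k)$, and the last is at most $\bar H(k)+c$. Both $\Lambda$ and $\bar H$ are $\bar\varepsilon$-Lipschitz. This proves (i). For (ii), use at $k'$ the index that is minimizing at $k$.

The first bound in (iii) follows by integrating (7). If $\varepsilon(0)=\varepsilon_{i+1}$, then
$$H^{\varepsilon_i}(0)-H(0)\ge H^{\varepsilon_i}(0)-H^{\varepsilon_{i+1}}(0)\ge c\,2^{-i/2}/4 .$$
By (7), this event has probability at most $2\exp(-2^{i/2}/4)$. Summing over $i$ gives the second bound. ∎

### D. Completion of the Proof

Let $N_n$ be the number of the newest packet born by slot $n$. Then $X_n=N_n-r_n$ is the number of the last packet delivered. Put $k_n=N_n-m$, with $m$ from Lemma 5. We have
$$\lambda z_n-r_n=\lambda(n-b_{N_n})+Z(N_n)-Z(X_n).$$
The first term on the right has mean $1-\lambda$. The gaps before $b_{N_n}$ are i.i.d. geometric, so $\mathbb E[Z(N_n)-Z(k_n)]=0$. Hence
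$$\lambda(A-D)=1-\lambda+\mathbb E[Z(k_n)-Z(X_n)].$$
It remains to show that $\mathbb E[H(X_n)-H(k_n)]\le C\sqrt K$ for both choices $H=\pm Z$.

Since $H\le\bar H=\Lambda-\Gamma$, Lemma 6(ii) gives
$$H(X_n)-H(k_n)\le\big[\Lambda(k_n)-H(k_n)\big]+\varepsilon(k_n)|r_n-m|-\Gamma(X_n). \tag{8}$$
We bound the three terms in turn.

Seen from $k_n$, the gaps have the Palm law, except that the gap containing the present time is length-biased. Thus any functional $f(k)$ of the increments seen from $k$ satisfies
$$\mathbb Ef(k_n)=\mathbb E^\circ[(1+\xi_{m+1})f(0)]. \tag{9}$$

*First term.* The quantity $\Lambda(0)-H(0)$ is $1$-Lipschitz in each increment. Its covariance with $\xi_{m+1}$ is therefore at most $1$. By (9) and Lemma 6(iii),
$$\mathbb E[\Lambda(k_n)-H(k_n)]\le\mathbb E^\circ\Gamma(0)+4\sqrt K+1. \tag{10}$$

*Second term.* Write $\varepsilon=\varepsilon(k_n)$ and $Y=(|r_n-m|-3L)^+$. By (9), Lemma 6(iii) and the Cauchy–Schwarz inequality, $\mathbb E\varepsilon^2\le CK/L^2$. We also have
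$$\varepsilon Y\le\frac{h(Y)}{\sqrt K}+\frac{L^2\varepsilon^2}{4\sqrt K}.$$
When $h(Y)=Y$, this follows from $\varepsilon\le\bar\varepsilon$. When $h(Y)=KY^2/L^2$, it is the arithmetic-geometric mean inequality. Lemma 5 now gives
$$\mathbb E\big[\varepsilon|r_n-m|\big]\le3L\,\mathbb E\varepsilon+\mathbb E[\varepsilon Y]\le C\sqrt K. \tag{11}$$

*Third term.* Apply (1) to the stationary process $\sum_{X_n<k\le N_n}\Gamma(k)$. This gives
$$\lambda\,\mathbb E^\circ\Gamma(0)=\mathbb E\sum_{j\le s_{n+1}}\Gamma(X_n+j).$$
Let $s^\circ=s^\circ(\omega_{n+1})$ be as in Lemma 4. By Lemma 6(i) and $S\le K$, the sum on the right is at most
$$s^\circ\big(\Gamma(X_n)+\sqrt K\big)+c\,(s_{n+1}-s^\circ)^+ .$$
The variable $\Gamma(X_n)$ depends only on $r_n$ and the arrival sequence, so it is independent of $\omega_{n+1}$. Using Lemma 4, $\Gamma\le c$ and $\delta c=\sqrt K$, we obtain
$$\mathbb E^\circ\Gamma(0)\le(1+2\delta)\big(\mathbb E\Gamma(X_n)+\sqrt K\big)+38\delta c\le\mathbb E\Gamma(X_n)+42\sqrt K. \tag{12}$$

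Take expectations in (8) and insert (10)–(12). The terms in $\Gamma$ cancel, leaving $C\sqrt K$. ∎

## Appendix C: The Proof of Theorem 4

Let $S=1$ and fix $\beta\ge0$. Put
$$\varphi(u)=\mathbb E(u-p_1)^+,\qquad\chi(u)=u-\varphi(u).$$
Both functions are nonnegative and nondecreasing on $[0,\infty)$.

For a binary word $w$, let $|w|$ be its length and $\nu(w)$ its number of ones. At the end of slot $n$, the state is a word $w_n$ with $|w_n|=z_n$ and $\nu(w_n)=r_n$. The next slot appends a letter $a$. A transmission replaces a word $w$ by $w'$, the part of $w$ after its first $1$.

Consider functions $G\ge0$ that vanish on words with no $1$. On the other words, define
$$(\Phi G)(w)=|w|-|w'|+\mathbb E_a\big[\chi(G(wa))+\varphi(G(w'a))\big],$$
and set $\Phi G=0$ on words with no $1$. The map $\Phi$ preserves order. Call $G$ *monotone* if it does not decrease when a $0$ is inserted or a $0$ is changed to a $1$. A monotone $G$ satisfies $G(w)\le G(wa)$.

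**Lemma 7:** The map $\Phi$ has a monotone fixed point $G$, with $G(w)=O(1+|w|)$ and $G(w)\ge\nu(w)$.

*Proof:* Put $\bar\mu=\mathbb ES_\omega$, $d_1=1/\bar\mu$ and $d_2=d_1/(\bar\mu-\lambda)$. Let $\bar p$ bound the finite prices. For $\nu(w)\ge1$, let
$$G_0(w)=\bar p+d_1|w|+d_2\nu(w).$$
This function is monotone. Since $\varphi$ has slope $\bar\mu$ beyond $\bar p$,
$$\varphi(G_0(wa))-\varphi(G_0(w'a))\ge|w|-|w'|+\bar\mu d_2 .$$
Therefore $\Phi G_0-G_0\le d_1+\lambda d_2-\bar\mu d_2=0$.

Suppose that $G$ is monotone and $\Phi G\le G$. We claim that $\Phi G$ is monotone. Insertions, and changes after the first $1$, can only increase each term in its definition. The remaining case is that $\hat w$ arises from $w$ by changing a $0$ before the first $1$. Put $v=\hat w'$, so that $v'=w'$. Then
$$(\Phi G)(\hat w)-(\Phi G)(w)=\mathbb E_a\big[\chi(G(\hat wa))-\chi(G(wa))\big]+\big[\mathbb E_aG(va)-(\Phi G)(v)\big].$$
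The first bracket is nonnegative by monotonicity. The second is nonnegative because $(\Phi G)(v)\le G(v)\le G(va)$. This proves the claim.

The iterates $\Phi^kG_0$ therefore decrease to a monotone fixed point $G\le G_0$. From $G=\Phi G$ and $G(w)\le G(wa)$, we get
$$\mathbb E_a\varphi(G(wa))\ge1+\mathbb E_a\varphi(G(w'a))\qquad\text{whenever }\nu(w)\ge1 .$$
By induction, $\mathbb E_a\varphi(G(wa))\ge\nu(w)$. Hence $G(w)\ge1+\nu(w')=\nu(w)$. ∎

We next verify optimality. Define a function $J$ on words of zeros by
$$J(0^k)=\sum_{i\ge0}(1-\lambda)^i\big[k+i-g_A+\lambda\chi(G(0^{k+i}1))\big],$$
where $g_A$ is chosen so that $J$ vanishes on the empty word. For $\nu(w)\ge1$, put $J(w)=G(w)+J(w')$. Then
$$J(w)+g_A=|w|+\mathbb E_a\big[J(wa)-\varphi(G(wa))\big]. \tag{13}$$
For $w=0^k$, this follows from the definition. For $\nu(w)\ge1$, the difference between (13) at $w$ and (13) at $w'$ is the equation $G=\Phi G$. So (13) holds by induction on $\nu(w)$.

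Monotonicity of $G$ gives $J(wa)-J(w)\ge-O(1+|w|)$. By (13), the mean of this difference over $a$ is $O(1+|w|)$. The difference itself is therefore $O(1+|w|)$, and (1) applies to $J(w_n)$ under any stationary policy. Writing $G_n=G(w_{n-1}a_n)$, we obtain
$$\mathbb Ez_n+\beta P-g_A=\mathbb E\big[(G_n-p_1)^+-s_n(G_n-p_1)\big]\ge0 .$$

Equality holds for the rule that sends exactly when $p_1<G_n$. Since $G\ge\nu$, this rule sends whenever the channel allows it once the backlog exceeds $\bar p$. Its backlog thus has exponential tails, uniformly in time. Its word process consequently has an invariant law with finite mean length. The resulting stationary policy minimizes $A+\beta P$.

To see that this policy has $A\ge D$, fix $w_{u-1}$ and all inputs from slot $u$ on except $a_u$. Compare the run with $a_u=0$ to the run with $a_u=1$. Count deliveries from slot $u$ on, and put $k=r_{u-1}$.

Whenever the two runs have made the same number of deliveries, and this number is at most $k$, their words differ only in the letter $a_u$. By monotonicity of $G$, the second run then sends if the first does. At most one packet leaves per slot, so the second run cannot fall behind before its $(k+1)$th delivery. In both runs, that delivery is the first of a packet born in slot $u$ or later. Hence $T_u$ is no larger when $a_u=1$, and Lemma 2 gives $A\ge D$. This proves (a).

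For (b), choose $-\beta$ to be a subgradient of $D^*$ at $P_c$. Let $A^\beta$, $D^\beta$ and $P^\beta$ belong to the policy of part (a). Every stationary policy with $P\le P_c$ satisfies
$$A+\beta P_c\ \ge\ A^\beta+\beta P^\beta\ \ge\ D^\beta+\beta P^\beta\ \ge\ D^*(P_c)+\beta P_c .$$
Thus $A^*(P_c)\ge D^*(P_c)$. The upper bounds follow from Lemma 1(c) and Theorem 1. ∎
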